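# How Accurately Can Clusterable Data Be Clustered? – A Cubic Law for Separable $k$-Means under Almost ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how closely an optimal clustering can be approximated when the data is known to be clusterable. We use the Euclidean $k$-means loss, with $k$ and the dimension part of the input. Clusterability is measured by separability, the condition $OPT_k\le\epsilon\, OPT_{k-1}$.

Our main result is a lower bound. Fix any $\epsilon\in(0,1)$, and consider deterministic algorithms that find a $(1+\delta)$-approximation in time $f(\delta)$ times a polynomial in the input length. Under the Almost Exponential Time Hypothesis, no such algorithm has $\log f(\delta)=O(\delta^{-c})$ with $c<3$.

We also give a deterministic algorithm with $\log f(\delta)=O(\delta^{-3}\log(2/\delta))$. The degree of its polynomial depends only on $\epsilon$.

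It follows that, for fixed $\epsilon$, polynomial time suffices for the ratio $1+O((\log\log n/\log n)^{1/3})$ on $n$ points. Under the same hypothesis, the exponent $1/3$ cannot be raised.

## 1. INTRODUCTION

Ackerman and Ben-David [1] observed that, under several different definitions, a strong cluster structure makes near-optimal clusterings easy to compute. One of their examples is a theorem of Ostrovsky, Rabani, Schulman and Swamy [16]. If $OPT_k\le\epsilon\,OPT_{k-1}$ and $\epsilon$ is small, then a clustering within a factor $1+O(\epsilon)$ of optimal can be found in polynomial time. We ask how far this guarantee can be improved when the number of clusters is unrestricted.

Among the notions in [1], separability is the natural one for this question. A worst pair ratio above 1 already yields the exact optimum, and the center perturbation algorithm needs a fixed $k$. Variance ratio gives no help when $k$ is unrestricted: adding one remote point and one cluster makes it arbitrarily high, while leaving an APX-hard problem [4] unchanged.

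On separable data, every fixed ratio $1+\delta$ is known to be attainable in polynomial time [3, 6, 9]. In these algorithms the degree of the polynomial grows as $\delta$ shrinks. We show that this growth is avoidable and, assuming the Almost Exponential Time Hypothesis, we determine the price of avoiding it:

*For fixed separability, the logarithm of the cost of accuracy $\delta$ is essentially cubic in $1/\delta$.*

The cube arises as a product. Write $\eta=\epsilon/(1-\epsilon)$. In separable data, nearly every cluster has a dense core that is easy to find. Only about $\eta/\delta$ centers are pulled noticeably away from their cores, and the difficulty is to decide which ones. At accuracy $\delta$, each of these decisions can have $2^{\Omega(1/\delta^2)}$ distinguishable outcomes. This lets us encode a Max-Cut instance on about $\eta/\delta^3$ vertices. Conversely, a shortlist of not many more cores always suffices, however large $k$ is.

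We first give the definitions and review previous work. We then present the algorithm and the lower bound, whose proofs can be read independently. Finally, we compare the two bounds.

## 2. FRAMEWORK AND DEFINITIONS

A data set is a set $X\subseteq\mathbf Q^m$ of $n$ points. We assume $2\le k<n$, and write $L$ for the bit length of the input.

For a finite multiset $A$, let $\mu(A)$ be its center of mass. Let $cost(A,z)=\sum_{x\in A}\|x-z\|^2$ and $cost(A)=cost(A,\mu(A))$, with $cost(\emptyset)=0$. We use the standard identities

$$cost(A,z)=cost(A)+|A|\,\|\mu(A)-z\|^2 \tag{1}$$

and, for disjoint $A$ and $A'$,

$$cost(A\cup A')=cost(A)+cost(A')+M(A,A'),\qquad M(A,A')=\frac{|A||A'|}{|A|+|A'|}\|\mu(A)-\mu(A')\|^2. \tag{2}$$

If $y$ is the average of $\ell$ independent copies of a random point $x$, then for every $z$,

$$\mathbf E\|y-z\|^2\le\|\mathbf Ex-z\|^2+\tfrac1\ell\,\mathbf E\|x-z\|^2. \tag{3}$$

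The *loss* of a clustering is the sum of the costs of its clusters, and $OPT_k(X)$ is the least loss of a $k$-clustering. A *$(1+\delta)$-approximation* is a $k$-clustering of loss at most $(1+\delta)OPT_k(X)$. Splitting a cluster never increases the loss, so we also allow fewer than $k$ clusters. In an optimal clustering, every point belongs to a cluster whose center of mass is nearest to it.

**DEFINITION 1 (SEPARABILITY [1, 16]).** *For $0<\epsilon<1$, we call $X$ $(k,\epsilon)$-separable when $OPT_k(X)\le\epsilon\,OPT_{k-1}(X)$.*

Throughout, $\eta=\epsilon/(1-\epsilon)$. In this notation the condition reads

$$OPT_k(X)\le\eta\,\big(OPT_{k-1}(X)-OPT_k(X)\big). \tag{4}$$

**DEFINITION 2 (ALMOST ETH, as stated in [15]).** *The Almost Exponential Time Hypothesis asserts that, for every constant $\beta\in(0,1)$, no deterministic algorithm decides 3SAT with $N$ variables and $O(N)$ clauses in time $O(2^{N^{1-\beta}})$.*

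This is weaker than the usual Exponential Time Hypothesis. In particular, it is compatible with the recently announced subexponential algorithm for satisfiability, whose reported exponent is $O(N(\log\log N)^2/\sqrt{\log N})$; see the discussion in [5].

## 3. PREVIOUS WORK

### 3.1 Algorithms for separable data

Following Ostrovsky et al. [16], Awasthi, Blum and Sheffet [3] obtained a $(1+\delta)$-approximation for every fixed $\epsilon<1$, in time $L^{O(1)}(k\log n)^{\mathrm{poly}(1/\delta)}$. Cohen-Addad and Schwiegelshohn [9] showed that local search with $\mathrm{poly}(1/\delta)$ swaps also achieves this ratio. Faster sampling algorithms were given by Bhattacharya, Goyal, Jaiswal and Kumar [6, 12]. The exponent of $k$ in their running times still grows at least linearly in $1/\delta$. For arbitrary data, the scheme of Feldman, Monemizadeh and Sohler [11] takes time $2^{\tilde O(k/\delta)}+O(nmk)$.

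We take the use of cores from [16], and the division into cheap and expensive clusters from [3]. Estimating centers from small labeled samples goes back to Inaba, Katoh and Imai [13]. Inequality (3) is also the idea behind Maurey's lemma, as used in [1]. The new step in our algorithm is the shortlist of cores, which removes $k$ from the exponential term.

We start from a rough solution, obtained as follows.

**THEOREM 1** (JAIN AND VAZIRANI [14]). *There are an absolute constant $\kappa$ and a deterministic polynomial-time algorithm that finds a set $S$ of $k$ centers with $\sum_{x\in X}\mathrm{dist}(x,S)^2\le\kappa\,OPT_k(X)$.*

### 3.2 Lower bounds

Karthik C. S. and Minzer [15], building on Cohen-Addad, Karthik C. S., Saulpic and Schwiegelshohn [7], ruled out time $2^{(k/\delta)^{1-\beta}}L^{O(1)}$ under Almost ETH. Their result is for general data, with no separability promise. We know of no earlier lower bound for separable data whose exponent is superlinear in $1/\delta$.

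As in [4, 7], we represent an edge by a point with coordinates for its endpoints and, as in [7], for the groups containing them. Listing all assignments to a block of variables is a standard device [18]. Inner products of order $\delta$ with sign vectors of length $1/\delta^2$ are familiar from coreset lower bounds [8]. Our construction gives every partial assignment its own cluster, and lets the motion of the centers select one assignment per block.

Let $mc(G)$ be the size of a maximum cut of a graph $G$. Dinur's quasi-linear PCP theorem, followed by the standard linear-size gap-preserving reductions to bounded-degree Max-Cut, gives the following.

**THEOREM 2** ([10], WITH [17, 2]). *There are constants $D\ge1$ and $\gamma>0$ and a deterministic polynomial-time reduction that maps a 3-CNF formula with $N$ clauses to a number $t$ and a graph $G$ with maximum degree at most $D$ and $\nu_0\le N(\log N)^{O(1)}$ vertices. If the formula is satisfiable then $mc(G)\ge t$, and otherwise $mc(G)\le t-\gamma\nu_0$.*

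## 4. CLUSTERING OF SEPARABLE DATA

We show that the cost of accuracy can be bounded independently of the number of clusters. All implicit constants in this section are absolute.

**THEOREM 3.** *Given $k$, $\epsilon\in(0,1)$, $\delta\in(0,1]$ and a $(k,\epsilon)$-separable data set, a $(1+\delta)$-approximation can be found deterministically in either of the times*

$$k^{O(\eta/\delta)}\,L^{O(1+\eta)}\qquad\text{and}\qquad \exp\!\Big(O\Big(\frac{\eta}{\delta^3}\log\frac{2+\eta}{\delta}\Big)\Big)\,L^{O(1+\eta)}.$$

The first bound is close in spirit to [6, 12]. The second is the main point of the theorem. It is enough to achieve the ratio $1+O(\delta)$ and then rescale $\delta$.

Fix an optimal clustering $X_1,\dots,X_k$, with centers $c_i$, sizes $n_i$, costs $\Phi_i$ and loss $\Phi>0$. Let

$$g=\Phi/\eta,\qquad \tau=g/10^4,\qquad \rho_i=\sqrt{g/n_i}.$$

Serving $X_i$ from $c_j$ adds $n_i\|c_i-c_j\|^2$ to the loss and saves a center. So (4) gives

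$$\|c_i-c_j\|\ge\rho_i\quad\text{for all }j\ne i. \tag{5}$$

Call $i$ *cheap* if $\Phi_i\le\tau$, and *expensive* otherwise. At most $10^4\eta$ indices are expensive.

### 4.1 Seeds and cores

Points $b_1,\dots,b_k$ are *good seeds* if $\|b_i-c_i\|\le\rho_i/100$ for all $i$, after a suitable numbering of the optimal clusters. Equivalently, $n_i\|b_i-c_i\|^2\le\tau$.

**LEMMA 1.** *In time $L^{O(1+\eta)}$ we can produce a list of $k$-tuples, one of which consists of good seeds.*

**PROOF.** Take $S$ from Theorem 1, and let $\Psi_i=\Phi_i+\sum_{x\in X_i}\mathrm{dist}(x,S)^2$. Then $\sum_i\Psi_i\le(1+\kappa)\Phi$. The triangle inequality gives $n_i\,\mathrm{dist}(c_i,S)^2\le2\Psi_i$.

If $2\Psi_i\le\tau$, let $b_i$ be a point of $S$ nearest to $c_i$. By (5), these points are distinct. Otherwise, (3) shows that some sequence of $\lceil\Psi_i/\tau\rceil\le2\Psi_i/\tau$ points of $X_i$ has an average $b_i$ with $n_i\|b_i-c_i\|^2\le\tau$.

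These sequences have total length at most $2(1+\kappa)\Phi/\tau=O(\eta)$. We list all ways of replacing points of $S$ by averages of sequences with at most this total length. $\square$

Given seeds, define the *core*

$$K_i=\Big\{x\in X:\ \|x-b_i\|\le\tfrac14\min_{j\ne i}\|b_i-b_j\|\Big\},$$

and let $\mu_i=\mu(K_i)$ when the core is non-empty. Points outside all cores are *loose*. A loose point has weight $w_x=\min_j\|x-b_j\|^2>0$, and $W$ is the sum of these weights. Let $A_i=X_i\setminus K_i$.

**LEMMA 2.** *For good seeds, the following hold.*

*(a) $K_i\subseteq X_i$ for every $i$.*

*(b) If $x\in A_i$, then $\|x-c_i\|\ge\rho_i/5$, $\ \|x-b_i\|\le2\|x-c_i\|$ and $W/w_x\le60\eta n_i$.*

*(c) If $i$ is cheap, then $|K_i|\ge0.99n_i$, and $\|x-\mu_i\|\le2\|x-c_i\|$ for all $x\in A_i$.*

**PROOF.** Let $d_i=\min_{j\ne i}\|c_i-c_j\|\ge\rho_i$. By (5), the radius defining $K_i$ lies between $0.245d_i$ and $0.255d_i$. A point of $K_i$ is therefore within $0.265d_i<d_i/2$ of $c_i$, which proves (a).

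A loose point $x$ satisfies $\|x-c_j\|\ge0.235d_j\ge\rho_j/5$ for every $j$. Hence $\|x-b_j\|/\|x-c_j\|\in[0.95,1.05]$ for every $j$. For $x\in A_i$ this gives $w_x/\|x-c_i\|^2\in[0.9,1.11]$. So $W\le2\Phi$ and $w_x\ge\rho_i^2/30$, which proves (b).

If $i$ is cheap, then $|A_i|\le25\tau/\rho_i^2=n_i/400$. By (1), $|K_i|\,\|\mu_i-c_i\|^2\le\tau$, so $\|\mu_i-c_i\|\le\rho_i/5$. Together with (b), this proves (c). $\square$

### 4.2 The algorithm

We sample loose points in proportion to their weights. Pairwise independence makes it possible to try every sample.

**LEMMA 3.** *For each $s\ge1$ we can construct, in time polynomial in $s$ and the description of the weights, a list $\Omega_s$ of non-negative functions on the loose points. Each is supported on at most $s$ points. A uniformly random $\omega\in\Omega_s$ satisfies $\mathbf E\omega_x=1$ and, for every vector-valued $f$,*

$$\mathbf E\Big\|\sum_x(\omega_x-1)f(x)\Big\|^2\le\frac2s\sum_x\frac W{w_x}\|f(x)\|^2 .$$

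**PROOF.** Let $P$ be the least prime that is at least $\max(2n,s)$. Give each loose point $x$ a set $I_x$ of $\lceil Pw_x/(2W)\rceil$ residues modulo $P$. The total size is at most $P/2+n\le P$, so the sets can be disjoint. For each pair of residues $(a,b)$, put

$$\omega_x=\frac{P}{s|I_x|}\,\big|\{1\le t\le s:\ a+bt\in I_x\}\big|.$$

Then $\sum_x\omega_xf(x)$ is the average of $s$ pairwise independent vectors. Each has mean $\sum_xf(x)$ and second moment $\sum_x(P/|I_x|)\|f(x)\|^2$. Finally, $P/|I_x|\le2W/w_x$. $\square$

Set

$$r=\lfloor\eta/\delta\rfloor,\qquad \ell=\lceil\delta^{-2}\rceil,\qquad s_0=\lceil1920\,r\eta/\delta^5\rceil,\qquad s=r+1.$$

The *class* of a cheap index $i$ is $\lfloor\log_{1+\delta}|K_i|\rfloor$. There are $O(\delta^{-1}\log n)$ classes. By Lemma 2(c), indices $i,j$ of the same class satisfy $n_i\le3n_j$.

**ALGORITHM 1.** *Clustering with a shortlist of cores*

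*INPUT: $k$, $\epsilon$, $\delta$ and a $(k,\epsilon)$-separable data set $X$.*

*OUTPUT: A clustering of loss at most $(1+O(\delta))OPT_k(X)$.*

Try all combinations of the choices below, discarding any for which a required center of mass is undefined.

1. Choose seeds from Lemma 1. Guess the set $I$ of expensive indices and the sizes $n_i$ for $i\in I$. Compute the cores. If they partition $X$, record this clustering and go to the next choice.
2. Set $J=I$. If $r\ge1$, choose $\omega^0\in\Omega_{s_0}$. For every average $y$ of a sequence of $\ell$ points from its support, and every class, add to $J$ the $r$ indices $j$ of that class whose $\mu_j$ are nearest to $y$. If the class has fewer than $r$ indices, add all of them.
3. Choose $\omega\in\Omega_s$ and a labeling of its support by $J\cup\{*\}$. Let $U_j$ be the set of points labeled $j$.
4. Record the clustering induced by the centers

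$$z_j=\begin{cases}
\mu_j & j\notin J,\\[4pt]
\dfrac{\sum_{x\in K_j}x+\sum_{x\in U_j}\omega_xx}{|K_j|+\sum_{x\in U_j}\omega_x} & j\in J\setminus I,\\[10pt]
b_j+\dfrac1{n_j}\Big(\sum_{x\in K_j}(x-b_j)+\sum_{x\in U_j}\omega_x(x-b_j)\Big) & j\in I.
\end{cases}$$

Return the recorded clustering of least loss.

From now on, assume that the seeds are good and that the guesses in Step 1 are correct.

### 4.3 The shortlist

The shortlist $J$ may miss some clusters whose centers move in the optimal solution. We show that the loose points responsible for the motion can be transferred to shortlisted cores at little cost.

For a cheap index $i$, consider the set $\{x\in A_i:\|x-c_i\|\le\rho_i/\delta\}$. If its cost at $c_i$ is at least $\delta g$, call $i$ *heavy* and denote the set by $H_i$. For the other cheap indices, put $H_i=\emptyset$. Let $R_i=X_i\setminus H_i$.

There are at most $r$ heavy indices. By the definition of $H_i$ and Lemma 2(b), each of them satisfies

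$$\delta^3n_i\le|H_i|\le25\Phi_i/\rho_i^2. \tag{6}$$

We first show that $R_i$ is well represented by its core.

**LEMMA 4.** *For every cheap $i$,*

$$|R_i|\le(1+31\delta)|K_i|,\qquad \|\mu(R_i)-\mu_i\|\le13\delta\rho_i,\qquad |R_i|\,\|\mu(R_i)-\mu_i\|^2\le124\,\delta\,\Phi_i .$$

**PROOF.** Let $Q=R_i\setminus K_i$, and consider $\sum_{x\in Q}\|x-c_i\|$. Points farther than $\rho_i/\delta$ from $c_i$ contribute at most $\delta\Phi_i/\rho_i\le\delta n_i\rho_i$. Other points occur only if $i$ is not heavy. They then contribute at most $5\delta g/\rho_i=5\delta n_i\rho_i$, by Lemma 2(b).

The sum is thus at most $6\delta n_i\rho_i$. Each term is at least $\rho_i/5$, so $|Q|\le30\delta n_i\le31\delta|K_i|$.

Now $\mu(R_i)-\mu_i=|R_i|^{-1}\sum_{x\in Q}(x-\mu_i)$. By Lemma 2(c), its norm is at most $12\delta\rho_i/0.99$. By Cauchy–Schwarz, $|R_i|\,\|\mu(R_i)-\mu_i\|^2\le4\Phi_i|Q|/|R_i|$. $\square$

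For heavy $i$, write $h_i=\mu(H_i)$.

**LEMMA 5.** *Let $r\ge1$. For some $\omega\in\Omega_{s_0}$ there are averages $y_i$ of sequences of $\ell$ points from its support such that*

$$\sum_{i\text{ heavy}}|H_i|\,\|y_i-h_i\|^2\le6\delta^2\Phi .$$

**PROOF.** By Lemma 2(b) and (6), $W/w_x\le60\eta|H_i|/\delta^3$ on $H_i$. So for $f$ supported on $H_i$, Lemma 3 gives

$$\mathbf E\Big\|\sum_x(\omega_x-1)f(x)\Big\|^2\le\frac{\delta^2}{16r}\,|H_i|\sum_x\|f(x)\|^2. \tag{7}$$

Take $f=1$ on $H_i$. By Chebyshev's inequality, $\sum_{x\in H_i}\omega_x\ge|H_i|/2$ except with probability at most $1/(4r)$. Next, let

$$Z_i=\frac4{|H_i|}\Big\|\sum_{x\in H_i}\omega_x(x-h_i)\Big\|^2+\frac2\ell\sum_{x\in H_i}\omega_x\|x-h_i\|^2 .$$

Since $\sum_{x\in H_i}(x-h_i)=0$, inequality (7) gives $\mathbf EZ_i\le3\delta^2cost(H_i)\le3\delta^2\Phi_i$. By Markov's inequality and a union bound, some $\omega$ has $\sum_iZ_i\le6\delta^2\Phi$ and gives each $H_i$ mass at least $|H_i|/2$.

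Fix this $\omega$. Draw $\ell$ independent points from $H_i$ with probabilities proportional to $\omega_x$. By (3), some outcome has an average $y_i$ with $|H_i|\,\|y_i-h_i\|^2\le Z_i$. $\square$

Call a clustering $X'_1,\dots,X'_k$ a *target for $J$* if it has loss at most $(1+O(\delta))\Phi$ and satisfies these conditions:

- $K_j\subseteq X'_j$ and $|X'_j|\le4n_j$ for all $j$;
- $W/w_x\le180\eta n_j$ for all loose $x\in X'_j$;
- $X'_j=X_j$ for $j\in I$, and $X'_j=R_j$ for $j\notin J$.

**LEMMA 6.** *Some set $J$ produced in Step 2 has a target.*

**PROOF.** If no index is heavy, the optimal clustering is a target. Otherwise, take $\omega^0$ and the points $y_i$ from Lemma 5.

We construct an injection $\pi$ from the heavy indices to $J\setminus I$ that preserves classes and satisfies

$$\|y_i-\mu_{\pi(i)}\|\le\|y_i-\mu_i\|.$$

Let $J_i$ be the set selected in Step 2 for the point $y_i$ and the class of $i$. First put $\pi(i)=i$ whenever $i\in J_i$. For any other heavy $i$, the set $J_i$ has $r$ elements, and all of them satisfy the inequality. Since there are at most $r$ heavy indices, we can complete $\pi$ greedily.

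Move each $H_i$ to the cluster numbered $\pi(i)$, all at once. The three listed conditions follow from Lemma 2(b) and $n_i\le3n_{\pi(i)}$. It remains to bound the loss. By (2), the loss changes by $M_1-M_0$, where

$$M_0=\sum_{i\text{ heavy}}M(H_i,R_i)\le\Phi,\qquad M_1=\sum_{i\text{ heavy}}M(H_i,R_{\pi(i)}).$$

By Lemma 4 and the triangle inequality,

$$\|h_i-\mu(R_{\pi(i)})\|\le\|h_i-\mu(R_i)\|+e_i,\qquad e_i=2\|y_i-h_i\|+13\delta(\rho_i+\rho_{\pi(i)}).$$

As $\rho_{\pi(i)}^2\le3\rho_i^2$, Lemma 5 and (6) give $\sum_i|H_i|e_i^2=O(\delta^2\Phi)$.

Since $\pi$ preserves classes, Lemma 4 gives $|R_{\pi(i)}|\le(1+O(\delta))|R_i|$. So the coefficient in $M(H_i,R_{\pi(i)})$ is at most $1+O(\delta)$ times the coefficient in $M(H_i,R_i)$, and the latter is at most $|H_i|$. By Minkowski's inequality,

$$M_1\le(1+O(\delta))\Big(\sqrt{M_0}+O(\delta\sqrt\Phi)\Big)^2\le M_0+O(\delta\Phi).\qquad\square$$

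*Proof of Theorem 3*

**PROOF.** Let $X'_1,\dots,X'_k$ be a target for $J$, with centers of mass $c'_j$. In Step 3, take $\omega$ at random. Label a point of $X'_j$ by $j$ if $j\in J$, and by $*$ otherwise. By (1), the recorded loss exceeds the loss of the target by at most $\sum_j|X'_j|\,\|z_j-c'_j\|^2$.

The terms with $j\notin J$ sum to $O(\delta\Phi)$, by Lemma 4. For $j\in J\setminus I$,

$$z_j-c'_j=\frac{\sum_{x\in X'_j\setminus K_j}(\omega_x-1)(x-c'_j)}{|K_j|+\sum_{x\in U_j}\omega_x}.$$

The denominator is at least $0.99n_j$. By Lemma 3, the expectation of the $j$th term is at most

$$\frac{4n_j}{(0.99n_j)^2}\cdot\frac{360\eta n_j}{s}\,cost(X'_j)=O(\eta/s)\,cost(X'_j).$$

For $j\in I$ we have $z_j-c_j=n_j^{-1}\sum_{x\in A_j}(\omega_x-1)(x-b_j)$. Lemmas 2(b) and 3 bound the expectation of this term by $O(\eta/s)\Phi_j$. Since $s>\eta/\delta$, some choice of $\omega$ gives loss $(1+O(\delta))\Phi$.

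We now count the choices. Step 1 has $L^{O(1+\eta)}$ of them. If $r=0$, the other steps take polynomial time. If $r\ge1$, there are $\mathrm{poly}(n,s_0)$ choices of $\omega^0$ and $\omega$. Step 2 examines at most $s_0^\ell$ averages, so

$$|J|+1\le\big((2+\eta)/\delta\big)^{O(1/\delta^2)}\ln n .$$

Step 3 examines at most $(|J|+1)^s$ labelings, where $s\le2\eta/\delta$. Using $(\ln n)^s\le s!\,n$, we obtain the second time bound.

For the first bound, replace Step 2 by $J=\{1,\dots,k\}$. The optimal clustering is then a target, and there are at most $(k+1)^s$ labelings. $\square$

## 5. COMPUTATIONAL COMPLEXITY OF HIGH ACCURACY

We show that neither exponent in Theorem 3 can be lowered by a constant power. This holds even for an algorithm that is allowed the product of the two resulting running times.

**THEOREM 4.** *Assume Almost ETH. Fix $\beta\in(0,1)$ and rationals $c>0$ and $\theta<1$. Let $\epsilon=\epsilon(\delta)$ be determined by $\eta=c\,\delta^\theta$. No deterministic algorithm, given $k$, $\delta$ and a $(k,\epsilon)$-separable data set of arbitrary dimension, finds a $(1+\delta)$-approximation in time*

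$$\exp\!\Big(O\big((\eta/\delta^3)^{1-\beta}\big)\Big)\cdot L^{O(1+(\eta/\delta)^{1-\beta})}.$$

The case $\theta=0$ covers every fixed $\epsilon\in(0,1)$, however small. The proof uses only the loss of the returned clustering, so it also applies to estimating $OPT_k$. It rests on the following unconditional reduction.

**THEOREM 5.** *Let $h\ge20$, $q\ge h^2$ and $r,D\ge1$ be integers. Let $G=(V,E)$ have maximum degree at most $D$ and $\nu=rq^2$ vertices, partitioned into independent sets $V_1,\dots,V_r$ of size $q^2$. Put $k=r2^{q^2}$. In time polynomial in $k$ and $D$ we can construct a data set $X$ with the following properties.*

*(a) $X$ satisfies (4) with $\eta=10r/q$.*

*(b) From any number between $OPT_k(X)$ and $\big(1+\frac1{h^2q}\big)OPT_k(X)$, we can compute $mc(G)$ to within $37D\nu/h$.*

### 5.1 The construction

We first build a multiset, and make its points distinct at the end. Let

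$$t_0=2Dq^2,\qquad T=ht_0,\qquad N=qT/2.$$

Take orthonormal vectors $e_i$ for each block $V_i$, $f_u$ for each vertex $u$, and $g_{i,a}$ for each block $V_i$ and each assignment $a\in\{-1,1\}^{V_i}$. Put

$$\psi_{i,a}=g_{i,a}+\frac1q\sum_{u\in V_i}a_uf_u,\qquad\text{so that }\|\psi_{i,a}\|^2=2 .$$

The multiset has three kinds of points.

- *Anchors:* $N$ copies of $p_{i,a}=2e_i+\psi_{i,a}$, for each of the $k$ pairs $(i,a)$.
- *Selectors:* $T$ copies of $2e_i$, for each block $i$.
- *Edge points:* $2e_i+2e_j+\sigma(f_u+f_v)$, for each edge $uv$ with $u\in V_i$, $v\in V_j$, and each $\sigma\in\{-1,1\}$.

The selectors of a block benefit from all joining the same anchor. They pull its center toward them, which also attracts the edge points. The edge points then measure the cut defined by the selected anchors.

Selectors and edge points are called *free*. A free point is *incident* to block $i$ if its $e_i$ coordinate is non-zero. Each block has at most $t_0$ incident edge points, and at most $2T$ incident free points.

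Give each free point the baseline $\phi(x)=\|x\|^2-2$. This is $2$ for a selector and $8$ for an edge point. Their total is

$$B=2rT+16|E|\le(4h+8)D\nu.$$

A direct calculation gives

$$\phi(x)-\|x-p_{i,a}\|^2=\begin{cases}0&\text{if $x$ is a selector of block } i,\\ 2\sigma a_u/q&\text{if $x$ is an edge point with sign $\sigma$ and endpoint }u\in V_i,\\ -8&\text{if $x$ is not incident to block } i.\end{cases} \tag{8}$$

The *gain* of a cluster $C$ is $\Gamma(C)=\sum_{x\in C\text{ free}}\phi(x)-cost(C)$. The loss of a clustering is $B$ minus its total gain. If $C$ consists of the $N$ copies of one anchor $p$ and a multiset $U$ of free points, then (1) gives

$$\Gamma(C)=\sum_{x\in U}\big(\phi(x)-\|x-p\|^2\big)+\frac{\big\|\sum_{x\in U}(x-p)\big\|^2}{N+|U|}. \tag{9}$$

Call such a cluster *pure* if every point of $U$ is incident to the block of $p$. Let $\Gamma^*$ be the largest total gain of a family of disjoint pure clusters. The family need not cover all points and may be empty, so $\Gamma^*\ge0$.

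### 5.2 Separability

We first show that only pure clusters matter, and that losing a center is costly.

**LEMMA 7.** *$OPT_k\ge B-\Gamma^*$ and $OPT_{k-1}\ge B-\Gamma^*+N/2$.*

**PROOF.** Take an optimal clustering with at most $k$, or at most $k-1$, clusters. By assigning points to nearest centers and breaking ties consistently, we may assume that all copies of each anchor are in one cluster.

Free points with no common block are orthogonal, and each has squared norm at most $10$. So every free $x$ satisfies

$$\sum_{x'\text{ free}}|\langle x,x'\rangle|\le\Lambda,\qquad\text{where }\Lambda=40T\le N/4 .$$

Every non-empty multiset $U$ of the free points therefore satisfies

$$\sum_{x\in U}\phi(x)-cost(U)=\frac{\|\sum_{x\in U}x\|^2}{|U|}-2|U|\le\Lambda .$$

The copies of $b\ge1$ distinct anchors have cost at least $(b-1)N$, from the coordinates $g_{i,a}$ alone. By (2), a cluster with $b\ge0$ anchors thus has gain at most $\Lambda-\max(b-1,0)N$.

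Let $e$ be the sum of $\max(b-1,0)$ over all clusters. Exactly $k-e$ clusters contain an anchor. Hence at most $e$ clusters contain none, and at most $e$ contain several. Together these have gain at most $2e\Lambda-eN\le-eN/2$. If there are at most $k-1$ clusters, then $e\ge1$.

It remains to show that a cluster with exactly one anchor $p$ can be made pure without lowering its gain. Split its free points into the points $U_0$ incident to the block of $p$ and the other points $F$.

Let $x\in F$ and let $x'$ be free. Then $\langle x,p\rangle=0$, $\langle x',p\rangle\ge0$ and $\|p\|^2=6$, so $\langle x-p,x'-p\rangle\le\langle x,x'\rangle+6$. It follows that

$$\Big\|\sum_{x\in U_0\cup F}(x-p)\Big\|^2\le\Big\|\sum_{x\in U_0}(x-p)\Big\|^2+|F|\big(2\Lambda+12|U_0|+6|F|\big).$$

Here $2\Lambda+12|U_0|\le104T\le6N$. So including $F$ raises the last term of (9) by at most $6|F|$. By (8), it lowers the first term by $8|F|$. Deleting $F$ therefore does not lower the gain. $\square$

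**LEMMA 8.** *$OPT_k\le B-\Gamma^*$.*

**PROOF.** Take a pure family of gain $\Gamma^*$. Give each uncovered anchor a cluster of its own, and use the $k$ centers of mass as centers. It suffices to serve each uncovered free point $x$ at cost at most $\phi(x)$.

By (8), some block $i$ incident to $x$ has an anchor $p=p_{i,a}$ with $\|x-p\|^2\le\phi(x)$. We show that the center $z$ of the cluster of $p$ is at least as close to $x$ as $p$ is.

Let $x'$ be a free point of this cluster, and write $x=2e_i+\xi$ and $x'=2e_i+\xi'$. Then $\langle\xi,\xi'\rangle\ge-1$. Indeed, a common endpoint in $V_i$ contributes at least $-1$, while a common endpoint outside $V_i$ comes with a contribution of $4$ from its block. Therefore

$$\langle x-p,x'-p\rangle=\langle\xi-\psi_{i,a},\,\xi'-\psi_{i,a}\rangle\ge1-2/q\ge1/2 .$$

Also $\|x'-p\|^2\le9$.

If the cluster has no free points, then $z=p$. Otherwise $z=p+\lambda(\bar x-p)$, where $\bar x$ is the average of its free points and $\lambda\le2T/N=4/q\le1/9$. Thus

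$$\|x-z\|^2\le\|x-p\|^2-\lambda+9\lambda^2\le\phi(x).\qquad\square$$

### 5.3 The optimal loss

We now show that the best gain reveals the maximum cut. Let

$$\Gamma_0=\frac{4rT+16|E|+4\,mc(G)}q,\qquad \mathcal E=\frac{D\nu}{hq}.$$

**LEMMA 9.** *$\Gamma_0-141\mathcal E\le\Gamma^*\le\Gamma_0+17\mathcal E$.*

**PROOF.** Consider a pure cluster with anchor $p=p_{i,a}$ and $s$ free points, of which $t$ are edge points. The sum of $x-p$ over its free points is $\xi-s\psi_{i,a}$, where $\|\xi\|^2\le6t^2$ and $|\langle\xi,\psi_{i,a}\rangle|\le t/q$. Since $s\le2T$ and $t\le t_0$,

$$\frac1N\Big|\,\|\xi-s\psi_{i,a}\|^2-2s^2\Big|\le\frac{2st/q+6t^2}N\le t\Big(\frac8{q^2}+\frac{12}{hq}\Big)\le\frac{13t}{hq}. \tag{10}$$

There are $2|E|\le D\nu$ edge points. So over a disjoint family, these errors sum to at most $13\mathcal E$. We will also use

$$\frac2N(T+t)^2=\frac{4T}q+\frac{8t}q+\frac{4t^2}{qT}. \tag{11}$$

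*Upper bound.* Take any pure family. Let $s_{i,a}$ be the number of free points in the cluster of $p_{i,a}$, with $s_{i,a}=0$ if the family has no such cluster. In each block, select an anchor maximizing $s_{i,a}$. The selected anchors define an assignment $a^*\in\{-1,1\}^V$.

Let $t_i\le t_0$ be the number of edge points in the clusters of block $i$. Let $o_i$ be the number of these that are not with the selected anchor. Then

$$\sum_as_{i,a}^2\le\Big(\max_as_{i,a}\Big)\sum_as_{i,a}\le(T+t_i-o_i)(T+t_i)\le(T+t_i)^2-o_iT .$$

After multiplication by $2/N$, the subtracted term is $4o_i/q$. By (8), evaluating an edge point at the selected anchor of the same block changes its term in the first sum of (9) by at most $4/q$. So the subtracted term pays for evaluating all $o_i$ points at the selected anchor.

The last terms of (11) sum to at most $4\mathcal E$ over all blocks. By (9)–(11), the total gain is therefore at most

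$$\frac{4rT}q+\sum_x\frac{8+2\max(\sigma a^*_u,\sigma a^*_v)}q+17\mathcal E .$$

Here $x$ ranges over the covered edge points, and $uv$ and $\sigma$ are the edge and sign of $x$. Each summand is positive, so we may extend the sum to all edge points. The two points of an edge contribute $(16+2|a^*_u-a^*_v|)/q$. This is $20/q$ if $a^*$ cuts the edge, and $16/q$ otherwise. The upper bound follows.

*Lower bound.* Let $a^*$ define a maximum cut. In each block, put all selectors with the anchor given by $a^*$. Put each edge point with the selected anchor in the block of an endpoint $u$ that maximizes $\sigma a^*_u$. The first sums in (9) then total $4\,mc(G)/q$.

The selected cluster of block $i$ has $s=T+t_i\le2T$ free points, where $\sum_it_i=2|E|$. Moreover,

$$\frac{2s^2}{N+s}\ge\frac{2s^2}N-\frac{2s^3}{N^2}\ge\frac{2s^2}N-\frac{64T}{q^2}.$$

Since $q\ge h^2$, we have $64rT/q^2=128hD\nu/q^2\le128\mathcal E$. Now (10) and (11) give a total gain of at least $\Gamma_0-141\mathcal E$. $\square$

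*Proof of Theorem 5*

**PROOF.** By Lemmas 7 and 8, the multiset satisfies

$$OPT_k=B-\Gamma^*\le B,\qquad OPT_{k-1}-OPT_k\ge N/2=hDq^3/2 .$$

To make its $n$ points distinct, give each point a new coordinate of its own, with value $1/n$. This adds exactly $(n-j)/n^2$ to the loss of every partition into $j$ non-empty clusters. So $OPT_{k-1}-OPT_k$ does not decrease, and $OPT_k$ grows by less than $1\le\mathcal E$.

Now $OPT_k\le B+1\le5hD\nu=(10r/q)(N/2)$, which proves (a).

A relative error of $1/(h^2q)$ is an absolute error of at most $5\mathcal E$. By Lemma 9, the number given in (b) is thus within $147\mathcal E$ of $B-\Gamma_0$. Solving for $mc(G)$ leaves an error of at most $147q\mathcal E/4\le37D\nu/h$. $\square$

*Proof of Theorem 4*

**PROOF.** Suppose that such an algorithm exists. Take $D$ and $\gamma$ from Theorem 2, and fix an integer $h>\max(20,222D/\gamma)$. Given a formula, build the graph of Theorem 2. We may assume that its number of vertices $\nu_0$ is large.

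For an integer $q$, set $\delta=1/(h^2q)$ and $r=\lfloor c\,\delta^\theta q/10\rfloor$. Then $r$ is asymptotic to a positive constant times $q^{1-\theta}$. Choose the least $q$ with $\nu=rq^2\ge2\nu_0$. For large $\nu_0$ we have $\nu\le3\nu_0$, $q\ge h^2$ and $r\ge2(D+1)$.

Color the graph properly with $D+1$ colors, and divide the color classes into blocks of size at most $q^2$. This needs at most $\nu_0/q^2+D+1\le r$ blocks. Add isolated vertices to obtain exactly $r$ blocks of size $q^2$, and apply Theorem 5.

Since $10r/q\le c\,\delta^\theta$, the data set is $(k,\epsilon)$-separable. A $(1+\delta)$-approximation determines $mc(G)$ to within $111D\nu_0/h<\gamma\nu_0/2$, and so decides the formula.

The construction takes time $2^{O(q^2)}$, and $L=2^{O(q^2)}$. Also $\eta/\delta=\Theta(r)$ and $\eta/\delta^3=\Theta(\nu)$. The logarithm of the time spent after building the graph is therefore

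$$O\big(\nu^{1-\beta}+q^2r^{1-\beta}\big)=O\big(\nu\,r^{-\beta}\big).$$

Finally, $r=\Theta(\nu^{(1-\theta)/(3-\theta)})$, and $\nu$ is at most quasi-linear in the number of clauses. This contradicts Almost ETH. $\square$

The reduction is deterministic. Under the randomized form of Almost ETH, Theorem 4 therefore holds for randomized algorithms as well.

## 6. COMPARISON OF THE BOUNDS

For fixed $\epsilon$, the two bounds of Theorem 3 meet when $\log k$ is about $1/\delta^2$, up to a logarithmic factor. The hard instances of Theorem 4 have $\log k=\Theta(1/\delta^2)$. The first bound of Theorem 3 shows that a cubic lower bound needs roughly this many clusters.

We can now say how far the polynomial-time guarantee discussed in [1] can be improved.

**COROLLARY 1.** *Fix $\epsilon\in(0,1)$, and consider $(k,\epsilon)$-separable data sets on $n$ points, with $k$ and the dimension part of the input.*

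*(a) The ratio $1+O\big((\log\log n/\log n)^{1/3}\big)$ can be achieved in deterministic polynomial time.*

*(b) Under Almost ETH, for every $\beta>0$, the ratio $1+(\log n)^{-1/3-\beta}$ cannot be achieved in deterministic polynomial time.*

**PROOF.** For (a), apply the second bound of Theorem 3 with $\delta=\Theta((\log\log n/\log n)^{1/3})$.

For (b), use the construction in the proof of Theorem 4 with $\theta=0$ and a rational $c\le\epsilon/(1-\epsilon)$. It has $\delta=\Theta(\nu^{-1/3})$ and size $2^{O(\nu^{2/3})}$.

Before making the points distinct, replicate all of them the same number of times, so that $(\log n)^{-1/3-\beta}\le\delta$. This multiplies $OPT_k$ and $OPT_{k-1}$ by the same known factor, so both conclusions of Theorem 5 remain valid. It suffices to take

$$\log n=O\big(\nu^{2/3}+\nu^{1/(1+3\beta)}\big).$$

A polynomial-time algorithm would then distinguish the two cases of Theorem 2 in time $2^{\nu^{1-\Omega(1)}}$, contradicting Almost ETH. $\square$

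## 7. CONCLUSIONS

We have measured how much accuracy separability buys for Euclidean $k$-means when $k$ and the dimension are unrestricted. For every fixed $\epsilon$, accuracy $\delta$ costs at most a factor $\exp(O(\delta^{-3}\log(2/\delta)))$ over polynomial time. Under Almost ETH, the exponent 3 is optimal. Better separability reduces the logarithm of this factor in proportion to $\epsilon/(1-\epsilon)$, up to logarithmic terms, but no fixed degree of separability changes the exponent.

The lower bound is conditional, and it leaves room for improvements of the form $\delta^{o(1)}$ in the logarithm of the running time. We also leave open whether the bound of Theorem 3 can be achieved with a polynomial whose degree stays bounded as $\epsilon$ approaches 1.
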